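# The Exponential Stochastic Inequality Has One Transitive Extension to Random Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential stochastic inequality (ESI) compares two random variables in expectation and with high probability at once, and such comparisons can be chained. We ask whether this calculus survives when the learning rate $\hat\eta$ depends on the data. Under a mild regularity condition, exactly one extension to random rates is transitive and compatible with conditioning, namely $\mathbf E[(e^{\hat\eta(X-Y)}-1)/\hat\eta]\le0$. It differs from the extension of Grünwald, Pérez-Ortiz and Mhammedi (2023), whose in-expectation guarantee we show to be false. The new relation orders expectations exactly, and it gives the high-probability statement with the optimal additive correction $\mathbf E[1/\hat\eta]/e$. It holds for every sum of conditional ESIs with predictable rates, at the smallest rate used. For such sums we find the best constants in the moment inequalities of all orders $p>0$ and in the maximal inequalities of all orders $p\ge1$. We also determine, to first order, the worst-case probability of crossing a convex boundary. The bounds carry over to the PAC-Bayesian setting.

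## 1. Introduction

For a fixed learning rate $\eta>0$, the *exponential stochastic inequality* (ESI) between random variables $X$ and $Y$ is

$$X\trianglelefteq_\eta Y\iff \mathbf E\big[e^{\eta(X-Y)}\big]\le1. \tag{1}$$

It goes back to Koolen et al. (2016). Grünwald, Pérez-Ortiz and Mhammedi (2023; GPM from now on) developed it into a calculus with three main rules:

- An ESI gives $\mathbf E[X-Y]\le0$, and $X\le Y+\log(1/\delta)/\eta$ with probability at least $1-\delta$.
- ESIs are transitive, and the inverse rates add along a chain.
- Independent or conditional ESIs can be summed at the smallest of their rates.

In practice the rate is tuned on the data. GPM (Definition 26) therefore allow a random $\hat\eta$ in (1). We call the resulting relation the *plain ESI* and keep the symbol $\trianglelefteq_{\hat\eta}$ for it.

The plain ESI is not transitive. Toss a fair coin, and let $X=\log(9/4)$ on heads and $X=-\log2$ on tails. Let $(\hat\eta_1,\hat\eta_2)$ be $(1/2,1)$ on heads and $(1,1/2)$ on tails. Then

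$$X\trianglelefteq_{\hat\eta_1}0\trianglelefteq_{\hat\eta_2}X-\log(9/8),$$

because both exponential moments equal $\frac12(\frac32+\frac12)=1$. Yet $X\trianglelefteq X-\log(9/8)$ fails at every rate.

This raises the question we study: *which definitions of an ESI with a random rate preserve the calculus?* We show that transitivity leaves exactly one candidate, the *weighted ESI*

$$X\trianglelefteq^{w}_{\hat\eta}Y\iff \mathbf E\left[\frac{e^{\hat\eta(X-Y)}-1}{\hat\eta}\right]\le0. \tag{2}$$

We then determine, with optimal constants, what remains of the other two rules.

**Remark: earlier work.** For fixed $\eta$, the expression in (2) is, up to signs, the Hellinger-transformed expectation of Grünwald and Mehta (2020). Our axioms resemble those by which Weber (2006) characterizes shortfall risk, in a setting without a random rate.

Several of our tools come from online learning. Monotonicity of a potential in the learning rate is standard there (e.g. de Rooij et al., 2014). Inverse-rate weights, and penalties logarithmic in the range of rates, occur in Bubeck et al. (2019) and Chen et al. (2021). For linear boundaries, the upper bound in Theorem 9 is essentially the Adapt-ML-Prod argument of Gaillard et al. (2014).

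In probability, de la Peña et al. (2004) give self-normalized bounds that involve the mean of the normalizer, and Howard et al. (2021) give boundaries in terms of a variance process. Both start from inequalities that hold for a whole range of fixed rates. Predictable plug-in methods (Waudby-Smith and Ramdas, 2024) need only one rate per step, but they control $\sum_t\hat\eta_tX_t$, whereas we control $\sum_tX_t$. Our moment bounds use Burkholder's method of special functions (see Osękowski, 2012). To our knowledge, the uniqueness theorem and the sharp results of Section 4 are new.

### 1.1. Overview

**Expectation and probability.** Section 2 shows that (2) implies $\mathbf E[X-Y]\le0$ and, with probability at least $1-\delta$,

$$X\le Y+\frac{\log(1/\delta)}{\hat\eta}+\frac1e\,\mathbf E\Big[\frac1{\hat\eta}\Big]. \tag{3}$$

GPM (Theorem 27) state the mirror image for the plain ESI: no correction in probability, and a correction $\mathbf E[1/\hat\eta]$ in expectation. We show that the latter is false, even up to a constant factor, and we give the exact replacement.

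**Uniqueness.** Section 3 proves that (2) is the only extension of (1) that is transitive, compatible with conditioning, and stable under changes of units and limits.

**Sums.** Suppose that each $X_t$ satisfies a conditional ESI at a rate $\hat\eta_t$ chosen from the past, and put $\hat\eta=\min_t\hat\eta_t$. Section 4 shows that the partial sums satisfy

$$S_T\trianglelefteq^w_{\hat\eta}0\qquad\text{and}\qquad\Big\|\max_{0\le t\le T}S_t\Big\|_p\le p\,\|1/\hat\eta\|_p\quad(p\ge1),$$

and that the constant $p$ is optimal. Thus adapting the rate costs only a constant factor in moments. In probability it costs an iterated logarithm, which we quantify by an explicit integral.

**PAC-Bayesian bounds.** Section 5 transfers these results to posteriors over a class of predictors. The longer proofs are in the appendices.

## 2. Basic Properties of the Weighted ESI

After fixing notation, we derive the elementary rules of the weighted ESI and compare it with the plain one.

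### 2.1. Preliminaries: definitions and notation

Random variables are real-valued, and $x_+=\max(x,0)$. We work with the *scale* $B=1/\hat\eta\in(0,\infty)$ and with the functions

$$\phi(x,b)=b\,(e^{x/b}-1),\qquad d(z)=z-1-\log z .$$

We have $\phi(x,b)>-b$. We also have $\phi(x,b)\ge x$, with equality only at $x=0$.

As the perspective of a convex function, $\phi$ is jointly convex and positively homogeneous. Hence

$$\phi(x+x',b+b')\le\phi(x,b)+\phi(x',b'). \tag{4}$$

Taking $x'=0$ shows that $\phi$ is nonincreasing in $b$.

**Definition 1 (Weighted ESI).** Let $\mathbf E[B]<\infty$, and put $F(X,B)=\mathbf E[\phi(X,B)]\in(-\infty,\infty]$. We write $X\trianglelefteq^w_{1/B}Y$ if $F(X-Y,B)\le0$.

Equivalently, $\mathbf E[Be^{(X-Y)/B}]\le\mathbf E[B]$. For constant $B$ this is (1).

### 2.2. Consequences and rules

**Proposition 2 (Expectation and probability).** Suppose that $X\trianglelefteq^w_{1/B}Y$.

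1. $\mathbf E[X-Y]\le0$, with equality only if $X=Y$ almost surely.
2. The plain ESI $X\trianglelefteq_{1/B}Y+\mathbf E[B]/e$ holds, and hence so does (3). For no $\delta\in(0,1)$ can the constant $1/e$ in (3) be lowered.

**Proof.** Take $Y=0$. Part 1 follows from $\phi(x,b)\ge x$ and its equality case.

For Part 2, let $\bar b=\mathbf E[B]$. Since $\log z\le z/e$, we have $e^{-\bar b/(eB)}\le B/\bar b$. Therefore

$$\mathbf E\big[e^{(X-\bar b/e)/B}\big]\le\mathbf E\big[Be^{X/B}\big]/\bar b\le1,$$

and Markov's inequality gives (3).

For optimality, take $\delta'\in(\delta,1)$ and $\epsilon>0$. On an event of probability $\delta'$, let $B=1/e$ and $X=B(\log(1/\delta')+1-\epsilon)$. This event contributes $e^{-\epsilon}$ to $\mathbf E[Be^{X/B}]$. On its complement, choose $B$ so that $\bar b=1$, and choose $X$ so negative that $F(X,B)\le0$. With probability $\delta'>\delta$,

$$X-B\log(1/\delta)=\big(1-\epsilon-\log(\delta'/\delta)\big)/e,$$

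which can be made arbitrarily close to $1/e$. ∎

**Proposition 3 (Useful properties).** Let all scales be integrable.

1. If $X\trianglelefteq^w_{\hat\eta}Y$ and $\hat\eta'\le\hat\eta$, then $X\trianglelefteq^w_{\hat\eta'}Y$.
2. If $X\trianglelefteq^w_{\hat\eta_1}Y\trianglelefteq^w_{\hat\eta_2}Z$, then $X\trianglelefteq^w_{\hat\eta}Z$ with $1/\hat\eta=1/\hat\eta_1+1/\hat\eta_2$.
3. Let $\{X_f:f\in\mathcal F\}$ be jointly measurable, with $X_f\trianglelefteq^w_{\hat\eta}0$ for all $f$. For a prior $\Pi_0$ and any data-dependent $\hat\Pi$ for which both sides are finite,
$$\mathbf E_{f\sim\hat\Pi}[X_f]\trianglelefteq^w_{\hat\eta}\mathrm{KL}(\hat\Pi\|\Pi_0)/\hat\eta .$$

**Proof.** Parts 1 and 2 follow from (4). For Part 3, the Donsker–Varadhan inequality gives, at every outcome,

$$\exp\big(\mathbf E_{\hat\Pi}[X_f]/B-\mathrm{KL}(\hat\Pi\|\Pi_0)\big)\le\mathbf E_{\Pi_0}\big[e^{X_f/B}\big].$$

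Multiply by $B$, take expectations, and apply Tonelli's theorem. ∎

**Example 1.** Let $\mathbf E[D]=0$, and let $B\ge2|D|$ be an integrable scale, which may depend on $D$. The inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$ (Cesa-Bianchi et al., 2007) gives $\phi(D-D^2/B,B)\le D$. Hence

$$D\trianglelefteq^w_{\hat\eta}\hat\eta D^2 .$$

Here the rate may be chosen after seeing $D$, and $D$ needs only a first moment.

### 2.3. What the plain ESI says in expectation

**Proposition 4.** Fix an integrable scale $B$.

1. The largest value of $\mathbf E[X]$ subject to $X\trianglelefteq_{1/B}0$ is $\mathbf E\big[B\log(B/\mathbf E[B])\big]$.
2. Let $K>1$. Over all scales with values in $[1,K]$, the best constant $C$ in $\mathbf E[X]\le C\,\mathbf E[B]$ is
$$d\Big(\frac{\log K}{K-1}\Big)=\log K-\log\log K-1+o(1)\qquad(K\to\infty).$$
3. If $X\trianglelefteq_{1/B}0$ and $B\ge b_0>0$, then $X\trianglelefteq^w_{1/B}B\log(B/b_0)$.

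**Proof.** For $m>0$, apply $z\le e^z-1$ to $z=X/B+\log(m/B)$, multiply by $B$, and take expectations. Under the plain ESI this gives

$$\mathbf E[X]\le\mathbf E[B\,d(m/B)].$$

The choice $m=\mathbf E[B]$ yields the bound in Part 1, which is the classical variational formula for entropy. It is attained by $X=B\log(B/\mathbf E[B])$.

For Part 2, take $m=K\log K/(K-1)\in[1,K]$. Then $d(m)=d(m/K)$, so convexity gives $d(m/B)\le d(m/K)$. Equality holds throughout for the maximizer of Part 1 when $B$ takes values in $\{1,K\}$ and has mean $m$.

For Part 3, note that $\mathbf E[Be^{X/B-\log(B/b_0)}]\le b_0\le\mathbf E[B]$. ∎

**Example 2 (Counterexample to Theorem 27 of GPM).** Let $B=1000$ with probability $0.01$, and $B=1$ otherwise. Put $X=B\log(B/10.99)$. Then $\mathbf E[e^{X/B}]=1$, but

$$\mathbf E[X]>42>10.99=\mathbf E[1/\hat\eta].$$

The gap in GPM's proof is the step that replaces a conditional expectation of $1/\hat\eta$ by the unconditional one. The high-probability part of their theorem is unaffected.

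## 3. When Is an ESI with Random $\eta$ Transitive?

A *pair* is an integrable random vector $(X,B)$ with $B>0$. A candidate definition of an ESI with random rate is a set $\mathcal R$ of laws of pairs. We write $(X,B)\in\mathcal R$ and read this as "$X$ is smaller than $0$ at rate $1/B$". Consider four requirements.

- **(A1) Fixed rates.** For constant $b$, $(X,b)\in\mathcal R$ if and only if $X\trianglelefteq_{1/b}0$.
- **(A2) Conditioning.** If the relation holds conditionally on each cell of a finite partition, then it holds unconditionally. That is, $\mathcal R$ is closed under finite mixtures.
- **(A3) Transitivity.** If $(X,B)$ and $(X',B')$ are in $\mathcal R$ and are defined on the same space, then $(X+X',B+B')\in\mathcal R$.
- **(A4) Regularity.** If $(X,B)\in\mathcal R$, then $(aX,aB)\in\mathcal R$ for every constant $a>0$. Every pair that is an $L^1$ limit of pairs in $\mathcal R$ is in $\mathcal R$.

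**Theorem 5 (Uniqueness).** Exactly one set satisfies (A1)–(A4), namely
$$\mathcal R=\{(X,B):X\trianglelefteq^w_{1/B}0\}.$$

The proof, in Appendix A, has two halves. First, every weighted ESI is a limit of chains of ESIs, each of which holds conditionally on its own rate. Any transitive definition must therefore accept it. Second, accepting one further pair would allow us to derive a false ESI with a fixed rate.

**Remark.** None of (A1)–(A3) can be dropped. The relation $\mathbf E[X]\le0$ violates only (A1). The relation $X\trianglelefteq_{1/\mathbf E[B]}0$ violates only (A2). The plain ESI violates only (A3).

## 4. Non-iid Sequences

We now turn to sums. We first treat rates chosen from the past, and then rates that may also depend on the current observation. Fix a filtration $(\mathcal G_t)_{t=0}^T$ with $T$ finite. No constant below depends on $T$.

**Definition 6 (ESI sequence).** An *ESI sequence* consists of $\mathcal G_t$-measurable variables $X_t$ and $\mathcal G_{t-1}$-measurable rates $\hat\eta_t>0$ such that $\mathbf E[e^{\hat\eta_tX_t}\mid\mathcal G_{t-1}]\le1$ for $1\le t\le T$. We write

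$$S_t=\sum_{s=1}^tX_s,\qquad S_t^*=\max_{0\le s\le t}S_s,\qquad B_t=\max_{1\le s\le t}\frac1{\hat\eta_s},$$

and we omit the index when $t=T$.

By Jensen's inequality,

$$\mathbf E\big[e^{S_t/B_t}\mid\mathcal G_{t-1}\big]\le e^{S_{t-1}/B_t}. \tag{5}$$

Optional stopping is included: after a stopping time $\tau\ge1$, set the increments to zero and freeze the rate. Optimality of a constant always refers to the class of all ESI sequences, with arbitrary $T$.

### 4.1. Sums

Since the weighted ESI is the plain one under the law reweighted by $B$, it is natural to try other powers. For $p>0$ with $\mathbf E[B^p]<\infty$, let $P_p$ be the law with density $B^p/\mathbf E[B^p]$ relative to $P$, and let $\mathbf E_p$ be its expectation.

**Theorem 7 (Sums).** For every ESI sequence and every such $p$,

$$\mathbf E_p\big[e^{S/B}\big]\le\frac{e^{p-1}}p=e^{d(p)}. \tag{6}$$

In particular, $p=1$ gives $S\trianglelefteq^w_{1/B}0$.

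Conversely, let $\nu$ be a finitely supported law with $\int e^\xi\,\nu(d\xi)<e^{d(p)}$. Then there are ESI sequences for which the law of $S/B$ under $P_p$ is arbitrarily close to $\nu$ in total variation.

Since $d(p)=0$ only at $p=1$, the weight $B$ is the only power for which summation is lossless. Transitivity and summation thus select the same weight.

**Proof.** Let $U(s,b)=b^p(e^{s/b}-e^{d(p)})$. With $x=s/b$,

$$\partial_bU=b^{p-1}\big((p-x)e^x-e^{p-1}\big)\le0,$$

because $(p-x)e^x$ is largest at $x=p-1$. By (5), for $t\ge2$,

$$\mathbf E[U(S_t,B_t)\mid\mathcal G_{t-1}]\le U(S_{t-1},B_t)\le U(S_{t-1},B_{t-1}).$$

For $t=1$, the middle term is $U(0,B_1)\le0$. All terms are bounded below by the integrable variable $-e^{d(p)}B^p$. Hence $\mathbf E[U(S,B)]\le0$, which is (6). The converse is proved in Appendix B. ∎

### 4.2. Sharp moment and maximal inequalities

**Theorem 8 (Moments).** Every ESI sequence satisfies the following inequalities, and all constants are optimal.

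1. For $p>0$, $\mathbf E[S_+^p]\le C_p\,\mathbf E[B^p]$, where
$$C_p=\begin{cases}(p-1-\log p)^p,&0<p\le1/e,\\ p^{p-1}/e,&p\ge1/e.\end{cases}$$
2. For $p\ge1$, $\|S^*\|_p\le p\,\|B\|_p$.

The proof is in Appendix B. For a fixed rate, the corresponding constants for $\mathbf E[S_+^p]$ and $\mathbf E[(S^*)^p]$ are $(p/e)^p$ and $\Gamma(p+1)$. Adapting the rate is therefore free at $p=1$, and its cost in $L^p$ norm tends to a factor $e$ as $p\to\infty$.

At $p=1$, Part 2 gives $\mathbf E[S_{\hat t}]\le\mathbf E[1/\min_t\hat\eta_t]$ for *every* data-dependent time $\hat t$, whether or not it is a stopping time. So a correction of the form proposed by GPM is valid, and optimal, in this setting.

### 4.3. The price in probability

Let $J$ be $[b_0,b_1]$ or $[b_0,\infty)$, with $b_0>0$. For a continuously differentiable boundary $g:J\to\mathbb R$, define

$$I(g)=e^{-g(b_0)/b_0}+\int_Je^{-1-g'(b)}\,\frac{db}b .$$

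Let $\pi(g)$ be the supremum of $P(\exists t\ge1:S_t\ge g(B_t))$ over all ESI sequences with scales in $J$.

**Theorem 9 (Boundary crossing).** We have $\pi(g)\le I(g)$. If $g$ is convex and twice continuously differentiable, and $0\le g(b_0)\le b_0g'(b_0)$, then

$$1-e^{-I(g)}\le\pi(g)\le I(g).$$

For such $g$, the bound is exact to first order as $I(g)\to0$, and $I(g)=\infty$ implies $\pi(g)=1$.

**Proof.** For the upper bound, assume $I(g)<\infty$ and put

$$N(s,b)=e^{(s-g(b))/b}+\int_{J\cap[b,\infty)}e^{-1-g'(a)}\,\frac{da}a .$$

With $z=(s-g(b))/b$, we have

$$b\,\partial_bN=-(z+g'(b))e^z-e^{-1-g'(b)}\le0,$$

because the first term is largest at $z=-1-g'(b)$. Set $B_0=b_0$. By (5), $N(S_t,B_t)$ is a nonnegative supermartingale starting at $I(g)$. It is at least $1$ whenever $S_t\ge g(B_t)$, so Ville's inequality gives the claim. The lower bound is proved in Appendix B. ∎

**Example 3.** For $g(b)=Lb$ on $[1,K]$, with $L\ge0$, we get

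$$I(g)=e^{-L}\big(1+e^{-1}\log K\big).$$

The coefficient $1/e$, familiar from Gaillard et al. (2014), is therefore optimal here.

Next take $J=[1,\infty)$, $g(1)=L\ge0$ and $g'(b)=L+a\log\log(eb)$. For $a>1$,

$$I(g)=e^{-L}\Big(1+\frac1{e(a-1)}\Big).$$

For $0\le a\le1$, we have $\pi(g)=1$ however large $L$ is.

The lower bound also shows that the corrections in this article cannot be avoided by choosing another definition. Consider the verbatim versions of the two remaining rules, for finitely valued pairs.

- **(P)** If $(X,B)\in\mathcal R$, then $P(X\ge LB)\le e^{-L}$ for all $L>0$.
- **(S)** If $(X,B)\in\mathcal R$, and $(X',B')\in\mathcal R$ conditionally on $(X,B)$, then $(X+X',\max(B,B'))\in\mathcal R$.

**Corollary 10.** If $\mathcal R$ satisfies (A1), (A2) and (A4), then it satisfies at most one of (A3), (P) and (S).

**Proof.** Under (A3), $\mathcal R$ is the weighted ESI. Let $(X,B)$ equal $(\log6,1)$ or $(-10\log2,10)$ with probability $1/2$ each. Then $F(X,B)=0$, but $P(X\ge B\log6)=1/2$, so (P) fails. For an independent copy $(X',B')$,

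$$F\big(X+X',\max(B,B')\big)>\tfrac14\cdot35-\tfrac34\cdot10>0,$$

so (S) fails as well.

Now assume (S). By (A1), (A2) and induction, $(S,B)\in\mathcal R$ for every ESI sequence on a finite probability space. The sequences in the proof of Theorem 9 are of this kind, and they stop on reaching the boundary. For $g(b)=b$ on $[1,\infty)$ they make $P(S\ge B)$ arbitrarily close to $1$, so (P) fails. ∎

### 4.4. Rates that depend on the current observation

Example 1 produces weighted ESIs whose rates are not predictable. Although (S) fails for such rates, a sharp maximal inequality remains.

**Theorem 11.** Let $(X_t,B_t)$ be adapted, with $0<B_1\le\dots\le B_T=B$ and $\mathbf E[B]<\infty$. Suppose that, for some $c>0$ and all $t$,

$$\mathbf E[\phi(X_t,B_t)\mid\mathcal G_{t-1}]\le0\qquad\text{and}\qquad X_t\le cB_t .$$

Then $\mathbf E[S^*]\le(1+c)\,\mathbf E[B]$. The constant $1+c$ is optimal for every $c$.

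The proof, in Appendix B, is pathwise, in the spirit of Beiglböck and Siorpaes (2015).

As an illustration, let $D_t$ be any martingale differences, and put $Q_t=\sum_{s\le t}D_s^2$. Take $B_t=2\sqrt{\epsilon+Q_t}$ and $X_t=D_t-D_t^2/B_t\le B_t/4$. Since $\sum_tD_t^2/B_t\le\sqrt{Q_T}$, letting $\epsilon\downarrow0$ gives

$$\mathbf E\Big[\max_{0\le t\le T}\sum_{s\le t}D_s\Big]\le\tfrac72\,\mathbf E\big[\sqrt{Q_T}\big].$$

This is the upper inequality of Davis (1970), with a suboptimal constant.

## 5. PAC-Bayes

We now apply the results of Section 4 to a class of predictors. For each $f\in\mathcal F$, let $(X_{f,t})$ be an ESI sequence with partial sums $S_{f,t}$. Assume that the rates $\hat\eta_t$ do not depend on $f$, and that $X_{f,t}$ is jointly measurable in $f$ and the outcome. Fix a prior $\Pi_0$ and define

$$\Delta_t=\sup_\Pi\big\{\mathbf E_{f\sim\Pi}[S_{f,t}]-B_t\,\mathrm{KL}(\Pi\|\Pi_0)\big\},\qquad\Delta_0=0,$$

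where $\Pi$ ranges over the distributions for which both terms are finite.

**Corollary 12.** For $p\ge1$, $\|\max_{0\le t\le T}\Delta_t\|_p\le p\|B\|_p$. If the scales lie in $J$, then also $P(\exists t\ge1:\Delta_t\ge g(B_t))\le I(g)$.

**Proof.** Let $\Phi_t(b)=b\log\mathbf E_{f\sim\Pi_0}[e^{S_{f,t}/b}]$. This function is nonincreasing in $b$, and $\Delta_t=\Phi_t(B_t)$ by the Donsker–Varadhan formula.

By (5), Tonelli's theorem and induction, the variables $X'_t=\Phi_t(B_t)-\Phi_{t-1}(B_t)$ are almost surely finite and form an ESI sequence with rates $1/B_t$. Monotonicity gives $X'_t\ge\Delta_t-\Delta_{t-1}$, so their partial sums dominate $\Delta_t$. Now apply Theorems 8 and 9. ∎

**Example 4 (Subgamma increments with random parameters).** Let $v_t,c_t\ge0$ be predictable, and let $D_{f,t}$ be adapted with

$$\mathbf E\big[e^{\eta D_{f,t}}\mid\mathcal G_{t-1}\big]\le\exp\Big(\frac{v_t\eta^2}{2(1-c_t\eta)}\Big)\qquad\text{for }0<\eta<1/c_t .$$

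Put $V_t=\sum_{s\le t}v_s$. For $a,\epsilon>0$, choose

$$B_t=\max_{s\le t}c_s+\frac{\sqrt{\epsilon+V_t}}a,\qquad X_{f,t}=D_{f,t}-\frac{a\,v_t}{2\sqrt{\epsilon+V_t}} .$$

These are ESI sequences, and the subtracted terms sum to at most $a\sqrt{V_T}$. Given $k\ge0$ and $p\ge1$, take $a=\sqrt{p+k}$ and let $\epsilon\downarrow0$. Corollary 12 yields

$$\Big\|\max_{0\le t\le T}\ \sup_{\mathrm{KL}(\Pi\|\Pi_0)\le k}\mathbf E_{f\sim\Pi}\sum_{s\le t}D_{f,s}\Big\|_p\le2\sqrt{p+k}\,\big\|\sqrt{V_T}\big\|_p+(p+k)\,\big\|\max_tc_t\big\|_p .$$

No bound on $V_T$ or $c_t$ is needed in advance, and no logarithmic term appears. For $k=0$ and $c_t=0$ we obtain the constant $2\sqrt p$. This is asymptotically the best constant in the Burkholder–Davis–Gundy inequality for continuous martingales (Davis, 1976; Carlen and Krée, 1991).

## 6. Discussion

For a fixed rate, the conditions $\mathbf E[e^{\eta X}-1]\le0$ and $\mathbf E[(e^{\eta X}-1)/\eta]\le0$ are identical. For a random rate they separate. The first keeps the exact high-probability statement. The second keeps the in-expectation statement, transitivity, and summation with predictable rates. Propositions 2 and 4 convert one into the other.

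The weighted ESI does not make tuning after the fact free. A rate selected from a grid by a union bound gives a plain ESI, and converting it by Proposition 4 costs a logarithm of the range of rates.

We leave two constants undetermined: the best one in the maximal inequality of Theorem 8 for $p<1$, and the best one in an $L^p$ version of Theorem 11.

## Appendix A. Proofs for Section 3

**Proof of Theorem 5.** The functional $F$ is lower semicontinuous under $L^1$ convergence of pairs. To see this, pass to an almost surely convergent subsequence and apply Fatou's lemma to $\phi(x,b)-x\ge0$. The set $\{F\le0\}$ therefore satisfies (A4), using also homogeneity. It satisfies (A1) by definition, (A2) by linearity of expectation, and (A3) by (4).

Now let $\mathcal R$ be any set satisfying (A1)–(A4). Given a pair $(X,B)$, choose increasing finite $\sigma$-algebras $\mathcal H_k$ that generate $\sigma(X,B)$, and put

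$$(X^{(k)},B^{(k)})=\mathbf E[(X,B)\mid\mathcal H_k].$$

These finitely valued pairs converge to $(X,B)$ in $L^1$.

*Step 1: if $F(X,B)\le0$, then $(X,B)\in\mathcal R$.* By Jensen's inequality, $F(X^{(k)},B^{(k)})\le0$. Rounding the scale up to a multiple of $1/N$ preserves this inequality. By (A4), it therefore suffices to treat finitely valued pairs with $B\in\{1,\dots,n\}$.

Let $\xi=X/B$, and let $U$ be independent of $(X,B)$ and uniform on $\{0,\dots,n-1\}$. Define

$$A_j=\{(U+j)\bmod n<B\},\qquad j=0,\dots,n-1 .$$

Then $\sum_j\mathbf 1_{A_j}=B$ and $P(A_j\mid X,B)=B/n$. Consequently,

$$\mathbf E\big[(e^\xi-1)\mathbf 1_{A_j}\big]=F(X,B)/n\le0 .$$

For $\epsilon>0$, consider the pair $(\xi\mathbf 1_{A_j},\mathbf 1_{A_j}+\epsilon)$. Conditionally on $A_j$, its scale is the constant $1+\epsilon$, and the ordinary ESI holds by the last display and Jensen's inequality. On the complement of $A_j$ it equals $(0,\epsilon)$. By (A1) and (A2), the pair belongs to $\mathcal R$.

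Summing over $j$ with (A3) gives $(X,B+n\epsilon)\in\mathcal R$. Let $\epsilon\downarrow0$ and use (A4).

*Step 2: if $(X,B)\in\mathcal R$, then $F(X,B)\le0$.* Suppose that $F(X,B)>0$. By lower semicontinuity, $F(X^{(k)},B^{(k)})>0$ for some $k$.

Take copies of $(X,B)$ that are conditionally i.i.d. given $\mathcal H_k$, each with the conditional law of $(X,B)$. Their averages lie in $\mathcal R$ by (A3) and (A4). By the law of large numbers, they converge in $L^1$ to $(X^{(k)},B^{(k)})$. We may therefore assume that $(X,B)$ is finitely valued.

We may also assume that $\xi=X/B$ satisfies $\mathbf E[e^\xi]=1$. Indeed, for $q\in(0,1)$ define a pair by

$$(e^{X'/B'},B')=\begin{cases}(1/2,\ 1/q)&\text{with probability }q,\\ (3/2,\ 1/(1-q))&\text{with probability }1-q.\end{cases}$$

It has $F(X',B')=0$, so it lies in $\mathcal R$ by Step 1. Its plain moment $\mathbf E[e^{X'/B'}]=3/2-q$ can be placed on either side of $1$. If $\mathbf E[e^\xi]\ne1$, a mixture of the two pairs with suitable positive weights has plain moment $1$. The mixture still has $F>0$, and it lies in $\mathcal R$ by (A2).

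Choose a constant $b>\max B$. Since $\mathbf E[e^\xi]=1$,

$$F\big((b-B)\xi,\ b-B\big)=\mathbf E\big[(b-B)(e^\xi-1)\big]=-F(X,B)<0 .$$

For small $\epsilon>0$, Step 1 then gives $((b-B)\xi+\epsilon,\ b-B)\in\mathcal R$. Adding $(X,B)$ with (A3) yields $(b\xi+\epsilon,\ b)\in\mathcal R$. By (A1), $e^{\epsilon/b}\,\mathbf E[e^\xi]\le1$, a contradiction. ∎

## Appendix B. Proofs for Section 4

One construction gives all the lower bounds in Theorems 7 and 8. To *stop* means to set all later increments to zero and to freeze the scale. In each construction, the filtration records all random choices made so far.

**Lemma 13.** Let $p>0$ and $x\in\mathbb R$. Let $\nu$ be a finitely supported law whose moment $\mu=\int e^\xi\,\nu(d\xi)$ satisfies $p\mu<(p-x)e^x$. For every $\epsilon>0$, there are an ESI sequence and an event $G$ such that:

- $P_p(G)\ge1-\epsilon$;
- $S/B$ has law $\nu$ under $P_p(\cdot\mid G)$;
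- $S^*\ge xB$ on $G$.

**Proof.** Let $\psi(r)=r^{-p}e^{xr}+(1-r^{-p})\mu$. Then $\psi(1)=e^x$ and $\psi'(1)=(x-p)e^x+p\mu<0$. Fix $r>1$ with $\psi(r)\le e^x$, and fix $\alpha\in(0,1)$ with $\alpha e^{xr}+e^{-1}\le1$.

The first step has scale $1$. With probability $\alpha$, move to $S_1=xr$. Otherwise move to $-1$ and stop.

For $j=1,\dots,k$, a sequence that has not stopped is at $S_j=xr^j$, and its next step has scale $r^j$. With probability $r^{-p}$ it moves to $xr^{j+1}$. Otherwise it moves to $\xi r^j$, with an independent $\xi\sim\nu$, and stops. The conditional exponential moment of this step is $e^{-x}\psi(r)\le1$, so we have an ESI sequence.

Let $G$ be the event of stopping at one of the steps $2,\dots,k+1$. Stopping at step $j+1$ has probability $\alpha r^{-p(j-1)}(1-r^{-p})$, and it gives

$$B=r^j,\qquad S/B=\xi,\qquad S^*\ge S_j=xB .$$

Each of these $k$ events contributes $\alpha(r^p-1)$ to $\mathbf E[B^p]$. The complement of $G$ contributes $(1-\alpha)+\alpha=1$. Hence $P_p(G)\to1$ as $k\to\infty$. ∎

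Taking $x=p-1$ proves the converse in Theorem 7.

**Proof of Theorem 8.** We may assume $\mathbf E[B^p]<\infty$.

*Part 1.* Define

$$\Lambda(m)=\begin{cases}(p/e)^p\,m,&0\le m\le e^p,\\ (\log m)^p,&m\ge e^p.\end{cases}$$

The values and derivatives of the two pieces agree at $e^p$, and $(\log m)^{p-1}/m$ decreases beyond that point. Thus $\Lambda$ is increasing and concave. Also, $\xi_+^p\le\Lambda(e^\xi)$ for all $\xi$. Jensen's inequality and (6) give

$$\frac{\mathbf E[S_+^p]}{\mathbf E[B^p]}=\mathbf E_p\big[(S/B)_+^p\big]\le\Lambda\big(e^{d(p)}\big)=C_p,$$

where we used that $d(p)\le p$ exactly when $p\ge1/e$.

Optimality follows from the converse in Theorem 7. For $p\le1/e$, let $\nu$ be a point mass just below $d(p)$. For $p\ge1/e$, put mass just below $1/(ep)$ at $p$, and put the rest at a sufficiently negative point.

*Part 2.* Replacing $X_t$ by $X_t\mathbf 1_{\{B_t\le K\}}$ and $B_t$ by $\min(B_t,K)$ gives an ESI sequence whose maximum increases to $S^*$ as $K\to\infty$. We may therefore assume $B\le K$. Then $\mathbf E[e^{S_t/K}]\le1$ for each $t$, so $S^*$ has moments of all orders.

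For $y\ge0$, define

$$W(s,y,b)=y^p+p\,y^{p-1}\phi(s-y,b),\qquad w(s,y,b)=W\big(s,\max\{y,(p-1)b\},b\big),$$

with the convention $y^0=1$. We need two facts.

First, $w$ is nonincreasing in $b$. Indeed, $\partial_bW\le0$. For $p>1$ we also have

$$\partial_yW=p\,y^{p-2}\big(1-e^{(s-y)/b}\big)\big(y-(p-1)b\big),$$

which vanishes on the line $y=(p-1)b$. In particular, $w(0,0,b)\le\lim_{a\downarrow0}w(0,0,a)=0$.

Second, if $y\ge(p-1)b$, then for every $s$,

$$W(s,\max\{y,s\},b)\le W(s,y,b). \tag{7}$$

Only the case $s>y$ needs proof. The function $z^{p-1}e^{-z/b}$ is nonincreasing on $[y,\infty)$, so

$$s^p-y^p=\int_y^spz^{p-1}\,dz\le p\,y^{p-1}\int_y^se^{(z-y)/b}\,dz=p\,y^{p-1}\phi(s-y,b).$$

Apply (7) with $s=S_t$, $b=B_t$ and $y=\max\{S^*_{t-1},(p-1)B_t\}$. Its right side is a nondecreasing affine function of $e^{S_t/B_t}$ with $\mathcal G_{t-1}$-measurable coefficients. By (5),

$$\mathbf E\big[w(S_t,S_t^*,B_t)\mid\mathcal G_{t-1}\big]\le w(S_{t-1},S^*_{t-1},B_t).$$

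Together with the first fact, this gives $\mathbf E[w(S,S^*,B)]\le0$.

Put $Y=\max\{S^*,(p-1)B\}$. Using $\phi>-b$, we conclude with Hölder's inequality, as in the Garsia–Neveu lemma:

$$\mathbf E[Y^p]\le p\,\mathbf E[Y^{p-1}B]\le p\,\|Y\|_p^{p-1}\|B\|_p .$$

Thus $\|S^*\|_p\le\|Y\|_p\le p\|B\|_p$.

For optimality, apply Lemma 13 with $0<x<p$ and with $\nu$ a point mass at a sufficiently negative point. It gives $\mathbf E[(S^*)^p]\ge(1-\epsilon)x^p\,\mathbf E[B^p]$. Let $x\uparrow p$ and $\epsilon\downarrow0$. ∎

**Proof of the lower bound in Theorem 9.** It suffices to treat $J=[b_0,b_1]$, since the unbounded case follows by letting $b_1\to\infty$. The sequence will follow a decreasing curve until it jumps to the boundary, as in the extremal example of Koolen et al. (2025). Define

$$h(b)=g(b)-bg'(b)-b,\qquad\rho(b)=e^{(h(b)-g(b))/b}=e^{-1-g'(b)} .$$

The assumptions give $g\ge0$, $h(b_0)<0$ and $h'(b)=-bg''(b)-1<0$.

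Take a partition $b_0=\beta_0<\dots<\beta_k=b_1$. Put $s_{-1}=0$ and $s_j=h(\beta_j)$. In stage $j=0,\dots,k$, a sequence that has not stopped is at $s_{j-1}$ and uses scale $\beta_j$. With probability

$$q_j=\big(e^{s_{j-1}/\beta_j}-e^{s_j/\beta_j}\big)\,e^{-g(\beta_j)/\beta_j}\in[0,1],$$

it moves to $g(\beta_j)$ and stops. Otherwise it moves to $s_j$. The conditional ESI holds because

$$q_je^{g(\beta_j)/\beta_j}+(1-q_j)e^{s_j/\beta_j}\le e^{s_{j-1}/\beta_j}.$$

Add a last stage with scale $b_1$. In it, move to $g(b_1)$ with probability $q_{k+1}=(1-\epsilon)\rho(b_1)$, and otherwise to $s_k+b_1\log\epsilon$, where $\epsilon\in(0,1)$. This stage also satisfies the conditional ESI.

The probability of reaching the boundary is at least $1-\exp(-\sum_jq_j)$. We have $q_0=e^{-g(b_0)/b_0}-\rho(b_0)$. From $e^z-1\ge z$,

$$\sum_{j=1}^kq_j\ge\sum_{j=1}^k\frac{\rho(\beta_j)}{\beta_j}\big(h(\beta_{j-1})-h(\beta_j)\big).$$

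As the mesh tends to zero, the right side tends to

$$\int_{b_0}^{b_1}\rho(b)\Big(g''(b)+\frac1b\Big)db=\rho(b_0)-\rho(b_1)+\int_{b_0}^{b_1}\rho(b)\,\frac{db}b .$$

Adding $q_0$ and $q_{k+1}$ gives $I(g)-\epsilon\rho(b_1)$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 11.** Let $\ell(z)=e^z$ for $z\le0$ and $\ell(z)=1+z$ for $z\ge0$. This function is convex, and $\ell(z)\le e^z$. Set

$$\theta_t=e^{(S_t-S_t^*)/B_t}\in(0,1],\qquad Z_t=S_t^*+B_t\theta_t,$$

with $B_0=0$, $\theta_0=1$ and $Z_0=0$.

Fix $t$, and write $\alpha=B_{t-1}/B_t$, $\xi=X_t/B_t$ and $\theta=\theta_{t-1}$. Distinguishing whether or not $S_t$ exceeds $S^*_{t-1}$, and then using convexity, we get

$$Z_t-S^*_{t-1}=B_t\,\ell(\alpha\log\theta+\xi)\le B_{t-1}\theta e^\xi+(B_t-B_{t-1})\,\ell(\xi).$$

Subtracting $B_{t-1}\theta$ and rearranging gives

$$Z_t-Z_{t-1}\le\theta\,\phi(X_t,B_t)+(B_t-B_{t-1})\big[\ell(\xi)-\theta(e^\xi-1)\big].$$

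The bracket is at most $1$ if $\xi\le0$, and at most $1+\xi\le1+c$ otherwise. The term $\theta\,\phi(X_t,B_t)$ is integrable and has nonpositive mean. Summing over $t$ gives $\mathbf E[S^*]\le\mathbf E[Z_T]\le(1+c)\mathbf E[B]$.

For optimality, we first build a sequence with scale $1$, increments at most $c$, and expected maximum at least $1-\epsilon$. Take $0<a<\min(c,1)$. At each step, go up by $a$ with probability $\gamma=(1-a^2)e^{-a}$. Otherwise add $2\log a$ and stop. The exponential moment of a step is at most $(1-a^2)+a^2=1$. The expected maximum over $N$ steps is $a(\gamma+\dots+\gamma^N)$, which tends to $1$ as $N\to\infty$ and then $a\downarrow0$.

Now let $n$ be large, and put $q=n^{-2}$ and $\beta=4qe^c<1$. Run up to $n$ preliminary rounds. In each round, with probability $q$, set $(X_t,B_t)=(c,1)$, then run the sequence above and stop. Otherwise set $(X_t,B_t)=(-\beta\log2,\beta)$ and continue. If all $n$ rounds pass without a jump, stop. Each round satisfies the hypotheses, because

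$$q(e^c-1)-(1-q)\beta/2\le0 .$$

A jump occurs with probability $r_n=1-(1-q)^n\sim1/n$. Therefore

$$\mathbf E[B]\le r_n+\beta=(1+o(1))\,r_n,\qquad\mathbf E[S^*]\ge r_n\,(c-n\beta+1-\epsilon).$$

Since $n\beta\to0$, the ratio $\mathbf E[S^*]/\mathbf E[B]$ can be made arbitrarily close to $1+c$. ∎
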